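\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\IN}{{\mathbb{N}}}
\newcommand{\dist}{{\rm dist}}

\title{A Short Proof of the Convergence Rates of Subgradient Methods for Quasi-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
Hu, Li and Yu obtained convergence rates for sequences that satisfy an inexact basic inequality, under weak sharp minima of H\"olderian order and with constant, dynamic or diminishing stepsizes. We give a short and self-contained proof of these rates, with the same constants. A single elimination of the residual settles the constant and diminishing rules, and square summability settles the inexact dynamic rule. The proof uses neither a global convergence theorem nor Chung's lemma, and it removes two hypotheses. When the modulus of sharpness is prescribed, the original statement for the constant rule needs two corrections. We prove the corrected statement and show by examples that neither correction can be omitted.

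\section{Introduction}
Quasi-convex objectives, such as ratios of cost to output, are common in economic models. The basic problem is
\begin{equation}\label{eq-P}
\min\ f(x)\quad\text{s.t.}\quad x\in X,
\end{equation}
with $f:\R^n\to\R$ continuous and quasi-convex and $X\subseteq\R^n$ closed and convex. Subgradient methods for \eqref{eq-P} were analyzed by Kiwiel \cite{Kiwiel} and Konnov \cite{Konnov}. Yu et al.\ \cite{YHYC} then derived the convergence of several such methods from one basic inequality.

Hu, Li and Yu \cite{HLY} added noise to that inequality. Their main result \cite[Theorems 3.3--3.5]{HLY} gives convergence rates for three stepsize rules under weak sharp minima of H\"olderian order. For the constant and diminishing rules, they first bound the iterates by means of a global convergence theorem, which rests on an averaging lemma, and a hypothesis (H3) on $\|x_{k+1}-x_k\|$. They then treat seven cases with the help of four estimates for scalar recursions. Two of these, including Chung's lemma, are quoted from \cite{Polyak}. We know of no shorter proof of these three theorems in the literature.

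The purpose of this paper is to reach the same rates without most of this apparatus. Three observations suffice.
\begin{itemize}
\item[-] The distance to the solution set can increase only when the residual is small, and the basic inequality itself limits the increase. So boundedness requires neither (H3) nor a convergence theorem.
\item[-] If the residual is compared with a \emph{fixed} level, it can be eliminated between two linear inequalities. Applied to a tail of the sequence, this gives the rate for the constant rule. Applied to the indices between $m/2$ and $m$, it gives both rates for the diminishing rule.
\item[-] In the inexact dynamic and diminishing cases, the iterates eventually stay inside the claimed neighborhood. There is then no linear rate left to prove, and the upper bound on the noise in the dynamic case is superfluous.
\end{itemize}

One point about the statement needs care. In \cite{HLY}, the modulus of sharpness $\eta$ is named in the hypotheses but chosen during the proofs. If $\eta$ may be chosen, all three theorems follow from ours as printed. We work under the stronger reading, in which $\eta$ is any prescribed modulus valid along the iterates. Theorems 3.4 and 3.5 of \cite{HLY} then still hold as printed. Theorem 3.3 does not: it can fail for large stepsizes, and for slowly converging coefficients in a borderline case. Theorem \ref{thm-con} below is the corrected version.

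The elementary devices that we use have precedents. The closest is the analysis of the constant stepsize for convex problems by Johnstone and Moulin \cite[Theorem 1]{JM}. It contains a tangent-line argument, which reappears in \cite[Lemma 2.2]{HLY}, and a two-case proof of boundedness under a global error bound. Related confinement bounds and two-cycles appear in \cite{Dwork}. Linearization and comparison with a fixed level are also used by Jiang et al.\ \cite[Section 3.2 and Lemma 2.5]{JLMQ}, and cutting a recursion at its midpoint is familiar from stochastic approximation \cite{BM}. Our contribution is the reduction of the whole result to these few steps, together with the weaker hypotheses and the corrections.

Section 2 contains the notation and the elimination lemma. Section 3 proves the rates and gives the counterexamples. Section 4 applies the rates to three subgradient methods.

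\section{Notations and preliminary results}
Let $f^*$ be the optimal value of \eqref{eq-P} and let $X^*$ be its solution set, which is assumed to be nonempty. We write $\dist(x,Z)$ for the Euclidean distance and $\mathbb{P}_Z$ for the projection. The function $f$ is coercive if its sublevel sets are bounded.

\begin{definition}
Let $q\ge1$. We call $X^*$ a set of boundedly weak sharp minima of order $q$ if every closed ball $B$ centered at the origin and meeting $X^*$ admits a modulus $\eta>0$ with
\[
f(x)-f^*\ge\eta\,\dist^q(x,X^*)\quad\text{for each }x\in B\cap X.
\]
\end{definition}

Any positive number smaller than a modulus is again a modulus.

\begin{lemma}\label{lem-elim}
Let $M>0$, $\rho\ge0$, $b\in\R$ and $u_N\ge0$. Suppose that, for $N\le k<m$,
\[
u_{k+1}\le u_k-a_k(w_k-b),\qquad u_k\le\rho+M(w_k-b),\qquad 0\le a_k\le M.
\]
Then $u_m\le\rho+u_N\exp\big(-\frac1M\sum_{k=N}^{m-1}a_k\big)$.
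\end{lemma}
\begin{proof}
Eliminating $w_k-b$ gives $u_{k+1}-\rho\le(1-a_k/M)(u_k-\rho)$. Iterate this, and use $u_N-\rho\le u_N$ and $0\le1-a_k/M\le e^{-a_k/M}$.
\end{proof}

\section{Convergence rates in the unified framework}
Fix $\epsilon\ge0$ and $p\in(0,1]$. As in \cite{HLY}, the sequence $\{x_k\}\subseteq X$ and the stepsizes $\{v_k\}$ are subject to two conditions.
\begin{enumerate}
\item[(H1)] Whenever $f(x_k)>f^*+\epsilon$ and $x^*\in X^*$,
\[
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\alpha_kv_k(f(x_k)-f^*-\epsilon)^{\frac1p}+\beta_kv_k^2.
\]
\item[(H2)] The numbers $\alpha_k,\beta_k$ are positive, $\alpha_k\to\alpha>0$ and $\beta_k\to\beta>0$.
\end{enumerate}
We do not assume condition (H3) of \cite{HLY}, which reads $\|x_{k+1}-x_k\|\le\gamma_kv_k$ with $\gamma_k\to\gamma>0$. The stepsize rules are
\begin{align*}
\text{constant:}\quad&v_k=v>0;\\
\text{dynamic:}\quad&v_k=\frac{\alpha_k\lambda_k}{2\beta_k}[f(x_k)-f^*-\epsilon]_+^{\frac1p},\quad 0<\underline\lambda\le\lambda_k\le\overline\lambda<2;\\
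\text{diminishing:}\quad&v_k=ck^{-s},\quad c>0,\ s\in(0,1).
\end{align*}

Each assertion of \cite[Theorems 3.3--3.5]{HLY} says that either $f(x_k)\le f^*+\epsilon$ for some $k$ or a rate holds. Hence \emph{throughout this section we assume {\rm(H1)}, {\rm(H2)} and $f(x_k)>f^*+\epsilon$ for all $k$}. Put
\[
u_k:=\dist^2(x_k,X^*),\quad w_k:=(f(x_k)-f^*-\epsilon)^{\frac1p},\quad a_k:=\alpha_kv_k,\quad b_k:=\frac{\beta_kv_k}{\alpha_k}.
\]
All four numbers are positive. With $x^*=\mathbb{P}_{X^*}(x_k)$, condition (H1) gives
\begin{equation}\label{eq-basic}
u_{k+1}\le u_k-a_k(w_k-b_k).
\end{equation}

\subsection{Boundedness and the error bound}
\begin{lemma}\label{lem-bdd}
The sequence $\{x_k\}$ is bounded under the dynamic rule. If $f$ is coercive, it is also bounded under the other two rules.
\end{lemma}
\begin{proof}
Under the dynamic rule, (H1) yields
\begin{equation}\label{eq-fejer}
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\sigma w_k^2,\qquad
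\sigma:=\underline\lambda(2-\overline\lambda)\inf_j\frac{\alpha_j^2}{4\beta_j}>0,
\end{equation}
which proves the first claim. Under the other rules, $\{a_k\}$ and $\{b_k\}$ are bounded. If $u_{k+1}>u_k$, then $w_k<\sup_jb_j$ by \eqref{eq-basic}. Thus $x_k$ lies in a fixed sublevel set, and $u_{k+1}\le u_k+a_kb_k\le D$ with $D$ independent of $k$. Hence $u_k\le\max\{u_1,D\}$ for all $k$. Since $X^*$ is bounded, so is $\{x_k\}$.
\end{proof}

\emph{From now on, $X^*$ is a set of boundedly weak sharp minima of order $q$, and $\eta$ is any modulus on a ball that contains the iterates.} Then $u_k\le\eta^{-2/q}(\epsilon+w_k^p)^{2/q}$. By the convexity of $y\mapsto y^{1/p}$, for each $t\in(0,1)$,
\begin{equation}\label{eq-R}
u_k\le R_t(w_k),\qquad
R_t(w):=\eta^{-\frac2q}\Big[t^{1-\frac1p}\epsilon^{\frac1p}+(1-t)^{1-\frac1p}w\Big]^{\frac{2p}q}.
\end{equation}
The constants of \cite{HLY} correspond to $t=\frac12$, and we write
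\[
R(w):=R_{1/2}(w)=2^{\frac2q-\frac{2p}q}\eta^{-\frac2q}\big(\epsilon^{\frac1p}+w\big)^{\frac{2p}q}.
\]

\subsection{Convergence rate analysis}
\begin{theorem}\label{thm-con}
Let $v_k\equiv v$, let $f$ be coercive and let $q\ge2p$. Put $\bar b:=\beta v/\alpha$ and suppose that
\begin{equation}\label{eq-small}
\alpha v<R'(\bar b).
\end{equation}
Then, for each $\rho>R(\bar b)$, there exist $\tau\in(0,1)$ and $N\in\IN$ such that
\begin{equation}\label{eq-lin}
u_{N+k}\le\tau^ku_N+\rho\quad\text{for each }k\in\IN.
\end{equation}
The same holds for $\rho=R(\bar b)$ in each of the following cases:
\begin{enumerate}[{\rm(a)}]
\item $\beta_k/\alpha_k\le\beta/\alpha$ for all large $k$ (for instance, the coefficients are constant);
\item $p<1$ and $\bar b\ne\epsilon^{1/p}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $b_k\to\bar b$. By continuity, we can choose $(t,b)$ near $(\frac12,\bar b)$ so that
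\[
R_t(b)\le\rho,\qquad\alpha v<M:=R_t'(b),\qquad b_k\le b\ \text{ for all large }k.
\]
Indeed, if $\rho>R(\bar b)$, take $t=\frac12$ and $b$ slightly above $\bar b$. In case (a), take $(\frac12,\bar b)$. In case (b), the $t$-derivative of the bracket in \eqref{eq-R} at $(\frac12,\bar b)$ is $(\frac1p-1)2^{1/p}(\bar b-\epsilon^{1/p})\ne0$. So take $t$ near $\frac12$ with $R_t(\bar b)<R(\bar b)$, and then $b$ slightly above $\bar b$.

Since $q\ge2p$, the function $R_t$ is concave, and \eqref{eq-R} gives $u_k\le\rho+M(w_k-b)$. Choose $N$ such that $b_k\le b$ and $\alpha v/2\le a_k\le M$ for $k\ge N$. By \eqref{eq-basic} and Lemma \ref{lem-elim}, \eqref{eq-lin} holds with $\tau=e^{-\alpha v/(2M)}$.
\end{proof}

\begin{theorem}\label{thm-dyn}
Let $\{v_k\}$ follow the dynamic rule.
\begin{enumerate}[{\rm(i)}]
\item If $\epsilon>0$, then $u_k\le\rho:=2^{\frac{2-p}q}(\epsilon/\eta)^{\frac2q}$ for all large $k$. In particular, there is $N$ such that \eqref{eq-lin} holds for every $\tau\in(0,1)$.
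\item If $\epsilon=0$ and $q=p$, there is $\tau\in(0,1)$ with $u_{k+1}\le\tau^ku_1$ for all $k$.
\item If $\epsilon=0$ and $q>p$, there is $\gamma>0$ with $u_{k+1}\le u_1(1+\gamma k)^{-\frac p{q-p}}$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq-fejer}, $u_{k+1}\le u_k-\sigma w_k^2$. Hence $\sum_kw_k^2<\infty$, so $w_k\to0$ and $\limsup_ku_k\le(\epsilon/\eta)^{2/q}$. This proves (i), because $2^{(2-p)/q}>1$.

Let $\epsilon=0$, and put $r:=q/p-1$ and $a:=\sigma\eta^{2/p}$. As $w_k^2\ge\eta^{2/p}u_k^{q/p}$, we have $0<u_{k+1}\le u_k(1-au_k^r)$. For $r=0$, this gives (ii) with $\tau=1-a$. For $r>0$, we take reciprocal powers in the classical way (cf.\ \cite[p.~46]{Polyak} and \cite[Theorem 1]{WZ}). By Bernoulli's inequality,
\[
u_{k+1}^{-r}\ge u_k^{-r}(1-au_k^r)^{-r}\ge u_k^{-r}+ra.
\]
Summation gives (iii) with $\gamma=rau_1^r$.
\end{proof}

\begin{theorem}\label{thm-dim}
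Let $v_k=ck^{-s}$, let $f$ be coercive and let $q=2p$. Then
\begin{equation}\label{eq-dim}
u_m\le\Big(\frac2\eta\Big)^{\frac1p}\Big(\frac12\epsilon^{\frac1p}+\frac{\beta c}\alpha m^{-s}\Big)\quad\text{for all large }m.
\end{equation}
In particular, the following assertions hold.
\begin{enumerate}[{\rm(i)}]
\item If $\epsilon=0$, then $u_m\le\frac{\beta c}\alpha(2/\eta)^{1/p}m^{-s}$ for all large $m$.
\item If $\epsilon>0$, then for each $\tau\in(0,1)$ there is $C>0$ with $u_m\le C\tau^m+(2\epsilon/\eta)^{1/p}$ for all $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $R(w)=M(\epsilon^{1/p}+w)$ is affine, with $M:=\frac12(2/\eta)^{1/p}$. Fix $\kappa\in(2^s,2)$. Given $m$, put $N:=\lceil m/2\rceil$ and $b:=\kappa\beta v_m/\alpha$. For $N\le k<m$ we have $v_m\le v_k\le2^sv_m$. So, if $m$ is large, these indices satisfy $b_k\le b$ and $\alpha v_m/2\le a_k\le M$, and there are at least $m/3$ of them. By \eqref{eq-basic}, \eqref{eq-R} and Lemma \ref{lem-elim} with $\rho=R(b)$,
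\[
u_m\le M\epsilon^{\frac1p}+\kappa M\frac{\beta v_m}\alpha+u_N\exp\Big(-\frac{\alpha c}{6M}m^{1-s}\Big).
\]
The last term is $o(v_m)$ because $\{u_k\}$ is bounded. Since $\kappa<2$, this proves \eqref{eq-dim} and (i). If $\epsilon>0$, then \eqref{eq-dim} gives $u_m\le(2\epsilon/\eta)^{1/p}$ for all but finitely many $m$, and a large $C$ covers the exceptions.
\end{proof}

This completes the proof of the rates. Theorems \ref{thm-dyn} and \ref{thm-dim} contain Theorems 3.4 and 3.5 of \cite{HLY}, respectively. The next remark compares Theorem \ref{thm-con} with its counterpart.

\begin{remark}\label{rem-con}
Both parts of \cite[Theorem 3.3]{HLY} assert \eqref{eq-lin} with $\rho=R(\bar b)$.

(i) For $q>2p$, the hypothesis there is
$\epsilon^{\frac1p}+\bar b<\eta^{-\frac2{q-2p}}\big(\frac{2p}{\alpha vq}\big)^{\frac q{q-2p}}$.
It implies \eqref{eq-small}, since raising it to the power $1-2p/q$ gives
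\[
\alpha v<\frac{2p}q\,\eta^{-\frac2q}\big(\epsilon^{\frac1p}+\bar b\big)^{\frac{2p}q-1}=2^{-\frac{2(1-p)}q}R'(\bar b)\le R'(\bar b).
\]

(ii) If $\alpha_k\equiv\alpha$ and $\beta_k\equiv\beta$, our proof works with $(t,b)=(\frac12,\bar b)$ and $N=1$, and equality may be allowed in \eqref{eq-small}.

(iii) For $q=2p$, condition \eqref{eq-small} reads $\alpha v<\frac12(2/\eta)^{1/p}$, and it is absent from \cite{HLY}. If it fails, decrease $\eta$ until $R'$ just exceeds $\alpha v$. Theorem \ref{thm-con} then gives \eqref{eq-lin} for every $\rho>\alpha v\epsilon^{1/p}+\beta v^2$. By (ii), equality is allowed for constant coefficients. So every stepsize is covered.

(iv) Suppose that $\eta$ may be chosen, as it is in the proof in \cite{HLY}. Take a modulus $\eta_0$ small enough for \eqref{eq-small}. The value $R(\bar b)$ computed with any $\eta<\eta_0$ exceeds the value computed with $\eta_0$, so it is an admissible $\rho$. Under this reading, \cite[Theorem 3.3]{HLY} follows with no further condition.
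\end{remark}

\begin{remark}
(i) For $q\ge p$, Theorem \ref{thm-dyn}(i) also has an explicit form. Define $\widetilde R$ as $R$ with $p/2$ in place of $p$. It is concave, $u_k\le\widetilde R(w_k^2)$ and $\widetilde R(0)=\rho$. Apply Lemma \ref{lem-elim} to $w_k^2$, with $b=0$, $M=\widetilde R'(0)$ and $\min\{\sigma,M\}$ in place of $a_k$. This gives \eqref{eq-lin} with $N=1$ and $\tau=e^{-\min\{\sigma/M,1\}}$.

(ii) The global convergence theorem \cite[Theorem 3.1]{HLY} was not used, but it is immediate and needs no sharpness. Under the constant and diminishing rules, $\sum_ka_k=\infty$, so \eqref{eq-basic} and $u_k\ge0$ force $\liminf_k w_k\le\lim_kb_k$. It is enough here that $f(x_k)>f^*+\epsilon$ for all large $k$; otherwise $\liminf_kf(x_k)\le f^*+\epsilon$ trivially. Under the dynamic rule, we saw that $w_k\to0$.

(iii) In \cite{HLY}, Theorem \ref{thm-dim}(ii) is derived from Lemma 2.3(ii) there, which bounds $\prod_{i\le k}(1-ai^{-s})$ by a geometrically decaying sequence. That bound is false for $0<a<1$, since the logarithm of the product is only of order $-k^{1-s}$. The proof above shows that the assertion is nevertheless true.
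\end{remark}

\subsection{Counterexamples for a prescribed modulus}
The following examples have a coercive objective and satisfy (H1)--(H3), and no iterate satisfies $f(x_k)\le f^*+\epsilon$. The first shows that the stepsize must be restricted when $q=2p$.

\begin{example}\label{ex-step}
Let $X=[-1,1]$, $f(x)=\min\{x^2,|x|\}$, $\epsilon=0$, $p=1$, $q=2$ and $\eta=1$. Take $v\in(\frac12,1]$ and $x_1\in(\sqrt{v/2},v)$. The standard method $x_{k+1}=\mathbb{P}_X(x_k-v\,{\rm sign}\,x_k)$ alternates between $x_1$ and $x_1-v$. Since $x_{k+1}^2=x_k^2-2v|x_k|+v^2$ and $f(x_k)\le|x_k|$, condition (H1) holds with $\alpha_k\equiv2$ and $\beta_k\equiv1$. For every odd $k$ we have $u_k=x_1^2>v/2=R(\bar b)$, so \eqref{eq-lin} fails for $\rho=R(\bar b)$. The threshold $v\le\frac12$ given by Remark \ref{rem-con}(ii) is therefore sharp here.
\end{example}

The second shows that, whenever (b) fails, (H2) alone does not yield $\rho=R(\bar b)$, however small the stepsize is.

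\begin{example}
Suppose that $p=1$ or $\bar b=\epsilon^{1/p}$. Let $X=\R$, $f(x)=\eta|x|^q$, $\alpha_k\equiv\alpha$ and $\beta_k=\beta(1+\frac1k)$, so that $b_k=\bar b(1+\frac1k)$. Put $x_k:=((\epsilon+b_k^p)/\eta)^{1/q}$. Then $w_k=b_k$, and (H1) only asks that $x_{k+1}^2\le x_k^2$, which is true. Condition (H3) holds with $\gamma_k\equiv x_1/v$. By our assumption, $((\epsilon+\bar b^p)/\eta)^{2/q}=R(\bar b)$. Hence $k(u_k-R(\bar b))$ tends to a positive limit, and \eqref{eq-lin} fails for $\rho=R(\bar b)$.
\end{example}

\section{Applications to subgradient methods}
In this section, $f$ satisfies the H\"older condition $f(x)-f^*\le L\,\dist^p(x,X^*)$ on $\R^n$ for some $L>0$. The three methods treated in \cite[Section 4]{HLY} have the following common form.

\begin{algorithm}\label{alg}
Start from $x_1\in X$. Given $x_k$, choose a unit vector $g_k$ such that $\langle g_k,y-x_k\rangle\le0$ whenever $f(y)<f(x_k)-\epsilon$. Choose a normal vector $\mu_k$ to $X$ at $x_k$ with $\|\mu_k\|\le1$, and set
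\[
x_{k+1}:=\mathbb{P}_X\big(x_k-v_k(g_k+\mu_k)\big).
\]
\end{algorithm}

The standard method has $\epsilon=0$ and $\mu_k\equiv0$, the inexact method has $\epsilon>0$ and $\mu_k\equiv0$, and the conditional method has $\epsilon=0$. The next lemma is known (see \cite{Konnov} and \cite[Section 4]{HLY}), and we include its proof for completeness.

\begin{lemma}
Algorithm \ref{alg} satisfies {\rm(H1)} with $\alpha_k\equiv2L^{-1/p}$ and $\beta_k\equiv4$. If $\mu_k\equiv0$, one may take $\beta_k\equiv1$.
\end{lemma}
\begin{proof}
Let $f(x_k)>f^*+\epsilon$ and $x^*\in X^*$. For $0\le r<L^{-1/p}w_k$, we have $f(x^*+rg_k)\le f^*+Lr^p<f(x_k)-\epsilon$, and so $\langle g_k,x_k-x^*\rangle\ge r$. Hence $\langle g_k,x_k-x^*\rangle\ge L^{-1/p}w_k$. Moreover, $\langle\mu_k,x_k-x^*\rangle\ge0$. As $\mathbb{P}_X$ is nonexpansive,
\[
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2L^{-\frac1p}v_kw_k+\|g_k+\mu_k\|^2v_k^2.\qedhere
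\]
\end{proof}

The coefficients are constant, so case (a) of Theorem \ref{thm-con} applies. Also, under the dynamic rule the method stops moving once $f(x_k)\le f^*+\epsilon$. Theorems \ref{thm-con}--\ref{thm-dim} and Remark \ref{rem-con} therefore give all the rates of \cite[Theorems 4.3, 4.6 and 4.9]{HLY} with the printed constants, provided that the condition
\[
v\le\frac14\Big(\frac{2L}\eta\Big)^{\frac1p}
\]
is added to part (I)(i) of each. For larger $v$, the additive term in those parts may be replaced by $2v(\epsilon/L)^{1/p}+\beta v^2$, by Remark \ref{rem-con}(iii).

\end{document}
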